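# Optimal Forecast of General Short-Memory Non-stationary Time Series: A Zero-Entropy Criterion and Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-stationary time series with polynomially short memory and uniformly positive definite covariance is close to a time-varying auto-regression, however irregularly it evolves. We determine when its optimal forecast can be learned from one realization. The series are centred, and the risk is the squared one-step error in excess of the best linear forecast, summed over $n$ times. In a closed, shift-invariant model of such covariances, risk $o(n)$ is attainable if and only if the forecast coefficients have zero topological entropy. The condition is necessary already for Gaussian series. When it holds, a single forecaster that knows nothing about the model succeeds for all series, linear or not, with bounded moments of some order $q>2$. For Gaussian series this forecaster also attains the exact limiting minimax risk per step of every such model. For finite $n$ and any model in which the innovation variances can be held fixed, we determine the Gaussian minimax risk up to constant factors. Finally, under weak dependence, zero entropy and a separation condition, the optimal forecast is attained at a prescribed time.

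## 1 Introduction

The best linear forecast of a time series is computed from its covariances. For a stationary series these can be estimated by averaging over time. A non-stationary series may bring new covariances at every step, and then knowing the form of the optimal forecast does not enable one to produce it.

Ding and Zhou (2019) settled the question of form in great generality. Extending Baxter (1962), they showed that a short-memory, uniformly-positive-definite-in-covariance (UPDC) series is close to a time-varying auto-regressive (AR) process of slowly growing order. This needs no regularity in time. Their data-driven forecast, in contrast, needs coefficients that are differentiable functions of $i/n$. As Ding and Zhou (2023) point out, some restriction is unavoidable, because one realization leaves the Yule–Walker equations underdetermined. But smoothness excludes seasonal, almost periodic and frequency-modulated dependence. We ask which restriction is the right one.

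This paper has three purposes. Firstly, we answer that question for the risk averaged over time. The optimal forecast can be learned in a closed, shift-invariant model if and only if its coefficient sequences have zero topological entropy (Theorem 4.4). The innovation variances are free to have positive entropy. One forecaster works for all such models at once, and for arrays that only follow them locally, assuming $q>2$ moments. Local stationarity is the case in which the model consists of stationary covariances. When the entropy is positive, the same forecaster attains the exact limiting Gaussian minimax risk, which is a worst-case filtering error (Theorem 4.5).

Necessity does not follow from a packing bound. The volatility of a series can announce its future coefficients at no cost in forecast error. As a result there are models whose complexity per step is bounded below and whose risk per step is arbitrarily small (Proposition 4.6). We show that this risk is nevertheless never zero.

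Secondly, we find the minimax rate for an arbitrary model in which the innovation variances can be held fixed. For Gaussian series it is
$$\inf_{r>0}\{r^2+\log N(r)\},$$
where $N(r)$ is the packing number of the coefficient arrays (Theorem 3.2). The constants depend neither on $n$ nor on the model, and the AR order is unrestricted. The difficulty is that the regressors are unbounded and are the same observations that determine the weights of an aggregated forecaster. Truncating them loses a logarithm. We avoid this loss by freezing the weights during bursts of large observations.

Thirdly, we return to the forecast of $x_{n+1}$ alone. Zero entropy is not enough here, since a break at time $n+1$ cannot be foreseen. For weakly dependent series we give a sufficient condition that covers locally stationary, almost periodic and polynomial-phase covariances (Theorem 5.1). We do not claim that it is necessary.

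Forecasting theory for locally stationary series includes Moulines, Priouret and Roueff (2005), Roueff and Sanchez-Perez (2018) and Kley, Preuß and Fryzlewicz (2019). Closest to us are Giraud, Roueff and Sanchez-Perez (2015), who obtain adaptive minimax rates for the time-averaged risk of AR models with fixed order and Hölder coefficients. Baby and Wang (2019) treat a trend of bounded variation in independent noise. Entropy bounds for cumulative logarithmic loss are due to Haussler and Opper (1997) and Yang and Barron (1999), and Mourtada (2023) characterizes the redundancy of an arbitrary Gaussian location model. Ryabko (2020) studies the existence of predictors for abstract families of laws.

The idea that zero entropy separates signal from noise goes back to Furstenberg (1967); see also Lev, Peled and Peres (2015). McGoff and Nobel (2020) prove that it suffices for fitting a dynamical signal in i.i.d. additive noise, and that least squares can fail without it. We know of no earlier necessary and sufficient condition for forecasting under general non-stationary covariances.

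Several of our tools are borrowed. Our packing lower bound uses an inequality of Haussler and Opper. Our universal forecaster is of the kind used for stationary series by Györfi and Lugosi (2002) and Biau et al. (2010). The last step of our necessity proof adapts the argument of Rokhlin and Sinai (1961) that the remote past carries no entropy.

Section 2 sets up the problem. Section 3 gives the minimax rates, Section 4 the entropy criterion and Section 5 the forecast at a prescribed time. The proofs are in the supplement that follows. Our forecasters establish what is attainable and are not designed for fast computation.

## 2 AR approximation and forecasting risk for general non-stationary time series

All series are real and centred, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa,K,\tau$ below and on any moment constants in the statement at hand.

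**Assumption 2.1.** For fixed $\kappa,K>0$ and $\tau>1$, the covariance matrix $\Gamma=(\gamma_{st})$ satisfies
$$\Gamma\succeq\kappa I,\qquad |\gamma_{st}|\le K(1+|s-t|)^{-\tau}.$$

This is UPDC together with short memory. It follows from the assumptions of Ding and Zhou (2019), where $\tau>5$. Write $\mathcal G_n$ for the set of such $n\times n$ matrices, and $\mathcal G$ for those indexed by $\mathbb Z$. Their operator norms are at most $\Lambda=K\sum_{k\in\mathbb Z}(1+|k|)^{-\tau}$. Under entrywise convergence $\mathcal G$ is a compact metric space, on which the shift acts by $(S\Gamma)_{st}=\gamma_{s+1,t+1}$. In examples we take $\kappa$ small enough and $K$ large enough.

For an array $a=(a_{ij})_{1\le j<i\le n}$ put
$$a_i\cdot x=\sum_{j<i}a_{ij}x_{i-j},\qquad \|a\|^2=\sum_i|a_i|^2 .$$
Let $m_i=\phi_i\cdot x$ be the best linear forecast of $x_i$ from $x_1,\dots,x_{i-1}$. Put $\epsilon_i=x_i-m_i$ and $\sigma_i^2=\mathbb E\epsilon_i^2\in[\kappa,K]$. The array $\phi=\phi(\Gamma)$ depends only on $\Gamma$, and
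$$\kappa|a_i-\phi_i|^2\le \mathbb E\big((a_i-\phi_i)\cdot x\big)^2=\mathbb E(x_i-a_i\cdot x)^2-\sigma_i^2\le\Lambda|a_i-\phi_i|^2. \tag{2.1}$$

For $\Gamma\in\mathcal G$, let $\psi_i(\Gamma)=(\psi_{ij})_{j\ge1}$ be the coefficients of the best linear forecast of $x_i$ from its infinite past. Let $s^2(\Gamma)$ be the mean squared error of this forecast at $i=0$. We use the following form of the AR approximation.

**Lemma 2.2.** *There is $B=B(\kappa,K,\tau)$ such that $|\phi_{ij}|,|\psi_{ij}|\le Bj^{-\tau}$. The maps $\psi_0:\mathcal G\to\ell^2$ and $s^2:\mathcal G\to\mathbb R$ are continuous. For $\Gamma\in\mathcal G$, with $\phi_i$ padded by zeros,*
$$\sum_{i\ge1}|\phi_i-\psi_i|^2\le C,\qquad 0\le\sum_{i\ge1}\big(\sigma_i^2-s^2(S^i\Gamma)\big)\le C .$$

A *forecaster* $\hat x$ consists of Borel functions $\hat x_i=\hat x_i(x_1,\dots,x_{i-1})$, $i\le n$. They may be nonlinear and may depend on $n$. Its risk under a law $P$ is
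$$R_n(\hat x,P)=\sum_{i=1}^n\big[\mathbb E(x_i-\hat x_i)^2-\sigma_i^2\big].$$
If the $\epsilon_i$ are martingale differences, as they are for Gaussian series, then $R_n=\sum_i\mathbb E(\hat x_i-m_i)^2$. For other series $R_n$ can be negative.

A *model* is a nonempty set $\mathcal C\subset\mathcal G_n$. With $P_\Gamma=\mathcal N(0,\Gamma)$, its Gaussian minimax risk is
$$R_n^*(\mathcal C)=\inf_{\hat x}\sup_{\Gamma\in\mathcal C}R_n(\hat x,P_\Gamma).$$

## 3 Minimax and adaptive forecasting in an arbitrary model

### 3.1 Sharp rates

**Definition 3.1.** Let $N(r)$ be the largest number of arrays in $\phi(\mathcal C)$ whose pairwise distances exceed $r$. The *complexity* of $\mathcal C$ is
$$\mathcal E(\mathcal C)=\inf_{r>0}\{r^2+\log N(r)\}.$$
The model has a *common variance profile* if there is a fixed vector $(\sigma_1^2,\dots,\sigma_n^2)$ such that every array in $\phi(\mathcal C)$ comes from a member of $\mathcal C$ with these innovation variances.

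The last property holds whenever coefficients and innovation variances are restricted separately. In particular, the variances may be an unknown and arbitrarily rough nuisance.

**Theorem 3.2.** *For every $n$ and every model $\mathcal C\subset\mathcal G_n$, we have $R_n^*(\mathcal C)\le C\,\mathcal E(\mathcal C)$. If $\mathcal C$ has a common variance profile, then*
$$c\,\mathcal E(\mathcal C)\le R_n^*(\mathcal C)\le C\,\mathcal E(\mathcal C).$$

The upper bound comes from an oracle inequality, which holds under the following condition. Gaussian series satisfy it with $v=K$.

**Assumption 3.3.** With $\mathcal H_i=\sigma(x_1,\dots,x_{i-1})$,
$$\mathbb E[e^{s\epsilon_i}\mid\mathcal H_i]\le e^{vs^2/2}\quad(s\in\mathbb R),\qquad \mathbb E[\epsilon_i^2\mid\mathcal H_i]\ge\kappa .$$

Let $\pi$ be a probability on a countable set of arrays with $|a_{ij}|\le Bj^{-\tau}$. With $\eta=1/(4v)$, define probability weights
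$$w_i(a)\propto\pi(a)\exp\Big(-\eta\sum_{s<i}(x_s-a_s\cdot x)^2\Big).$$
To detect bursts of large observations we use Lindley's queueing recursion
$$Q_1=0,\qquad Q_{t+1}=\max(Q_t+x_t^2-\lambda,\,0).$$
Call a time $t$ *calm* if $Q_t=0$, and let $t(i)$ be the last calm time not exceeding $i$. The forecast uses the current regressors but the weights from time $t(i)$:
$$\hat x_i=\sum_a w_{t(i)}(a)\,a_i\cdot x. \tag{3.1}$$

**Theorem 3.4.** *There is $\lambda=\lambda(\kappa,K,\tau,v)$ such that, under Assumptions 2.1 and 3.3, the forecaster (3.1) satisfies*
$$R_n(\hat x,P)\le C\inf_a\Big\{\|a-\phi\|^2+\log\frac1{\pi(a)}\Big\}.$$

Adaptation over countably many models follows at once. Mixing their priors with weights $p_k$ adds only $C\log(1/p_k)$ to the bound for the $k$-th model.

**Example 3.5.** Let $x_i=a_ix_{i-1}+\epsilon_i$ be Gaussian, with $|a_i|\le1/2$ and arbitrary $\sigma_i^2\in[1,2]$. Inserting the classical packing numbers into Theorem 3.2 gives the following orders, with constants depending on $\beta$ and $d$.

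| Coefficients $a_i$ | Order of $R_n^*$ |
|---|---|
| $g(i/n)$, with $g$ in the unit Hölder ball of order $\beta$ | $n^{1/(2\beta+1)}$ |
| at most $k$ breaks, or unknown period at most $k$, for $1\le k\le n/4$ | $k\log(n/k)$ |
| total variation at most $V$, for $1\le V\le n$ | $n^{1/3}V^{2/3}$ |
| $g(\theta+i\alpha)$, with $\theta,\alpha\in\mathbb T^d$ unknown and $g$ in the unit Hölder ball of order $\beta$ | $n^{d/(2\beta+d)}$ |
| $\frac12\cos p(i)$, with $p$ an unknown polynomial of degree at most $d$ | $\log n$ |

The first line recovers the rate of Giraud, Roueff and Sanchez-Perez (2015).

### 3.2 Nonlinear time series

In general the innovations are only white noise. The next result makes no dependence assumption beyond Assumption 2.1.

**Theorem 3.6.** *Let $q>2$. For every model $\mathcal C\subset\mathcal G_n$ there is a forecaster such that*
$$R_n(\hat x,P)\le Cn\,\big(\mathcal E(\mathcal C)/n\big)^{1-2/q}$$
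*for all $P$ with covariance in $\mathcal C$ and $\max_i\|x_i\|_q\le M$.*

*The exponent cannot be improved. For suitable $\kappa,K,M$, and whenever $2H$ divides $n$, there is a model with $\mathcal E(\mathcal C)\le H$ in which every forecaster has risk at least $cn(H/n)^{1-2/q}$ under some such $P$.*

## 4 Universal forecasting and the entropy criterion

### 4.1 Shift-invariant models

A *shift-invariant model* is a nonempty closed set $\mathcal X\subset\mathcal G$ with $S\mathcal X=\mathcal X$. Its members need not be stationary. Invariance only says that the model has no preferred time origin. Let $\mathcal X_n\subset\mathcal G_n$ be its restriction to times $1,\dots,n$, and put
$$\mathcal Y=\{(\psi_i(\Gamma))_{i\in\mathbb Z}:\Gamma\in\mathcal X\}.$$
By Lemma 2.2, $\mathcal Y$ is compact in the product topology and is a continuous factor of $\mathcal X$.

**Definition 4.1.** Let $N_n(\delta)$ be the largest number of sequences in $\mathcal Y$ any two of which satisfy $\max_{1\le i\le n}|\psi_i-\psi_i'|>\delta$. Put
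$$h(\mathcal X)=\sup_{\delta>0}\limsup_{n\to\infty}\frac1n\log N_n(\delta).$$
This is the topological entropy of the shift on the coefficient sequences $\mathcal Y$.

**Definition 4.2.** Consider a triangular array with covariances $\Gamma_n\in\mathcal G_n$, each extended to $\mathbb Z$ by $\kappa I$. The array is *locally in $\mathcal X$* if
$$\frac1n\sum_{i=1}^n\operatorname{dist}(S^i\Gamma_n,\mathcal X)\to0.$$

**Example 4.3.** The following models have $h(\mathcal X)=0$.

1. The Toeplitz matrices in $\mathcal G$. An array is locally in this model as soon as $n^{-1}\sum_i|\gamma_{i+1,i+1+k}-\gamma_{i,i+k}|\to0$ for each $k$. This includes the centred locally stationary series of Ding and Zhou (2019). It needs no derivatives and allows $o(n)$ breaks.
2. All $\Gamma\in\mathcal G$ with a stable forecast, meaning that $\psi_i$ does not depend on $i$. Here the volatility can be arbitrarily rough.
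3. Any family in $\mathcal G$ of the form $\gamma_{s,s+k}=g_k(T^s\omega)$, $\omega\in\Omega$. Here the $g_k$ are continuous and $T$ is a zero-entropy homeomorphism of a compact metric space $\Omega$, of which $\mathcal Y$ is then a factor. Periodic, almost periodic, polynomial-phase and Sturmian modulations are of this form.

### 4.2 The criterion

List as $g_1,g_2,\dots$ the polynomials with rational coefficients in $\arctan x_{-1},\arctan x_{-2},\dots$. Each gives a time-invariant forecaster when applied to the latest observations, with unobserved values set to zero. The *universal forecaster* $\hat x^{U}$ combines them by clipped exponential weights (Lemma S.1), with prior $2^{-k}$ and clipping level $n^{1/4}$. It does not depend on the model or on $\kappa,K,\tau,q$.

**Theorem 4.4.** *For a shift-invariant model $\mathcal X$, the following are equivalent.*

*(a) $h(\mathcal X)=0$.*

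*(b) Some sequence of forecasters satisfies $R_n(\hat x,P_\Gamma)/n\to0$ for each fixed $\Gamma\in\mathcal X$.*

*(c) $\limsup_nR_n(\hat x^U,P_n)/n\le0$ for every array, with laws $P_n$, that is locally in $\mathcal X$ and satisfies $\sup_{i,n}\|x_{i,n}\|_q<\infty$ for some $q>2$.*

The loss when the criterion fails can be identified exactly. Let $\mu$ be a shift-invariant probability on $\mathcal X$. Draw $\Gamma$ from $\mu$ and then $x$ from $P_\Gamma$, and put
$$M_0=\sum_{j\ge1}\psi_{0j}(\Gamma)x_{-j},\qquad \rho(\mu)=\mathbb E\big(M_0-\mathbb E[M_0\mid x_{-1},x_{-2},\dots]\big)^2. \tag{4.1}$$

**Theorem 4.5.** *For every shift-invariant model,*
$$\lim_{n\to\infty}\frac{R_n^*(\mathcal X_n)}n=\lim_{n\to\infty}\sup_{\Gamma\in\mathcal X}\frac{R_n(\hat x^U,P_\Gamma)}n=\max_\mu\rho(\mu)=:\rho^*(\mathcal X).$$
*For every sequence of forecasters there is a fixed $\Gamma\in\mathcal X$ with $\limsup_nR_n(\hat x,P_\Gamma)/n\ge\rho^*(\mathcal X)$. Moreover, $\rho^*(\mathcal X)=0$ if and only if $h(\mathcal X)=0$.*

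These two theorems do not require a common variance profile. Without one, the lower bound of Theorem 3.2 fails by an unbounded factor.

**Proposition 4.6.** *There is $c>0$ such that, for every $\delta>0$, some shift-invariant model has $\liminf_n\mathcal E(\mathcal X_n)/n\ge c$ and $0<\rho^*(\mathcal X)\le\delta$. The constants $\kappa,K,\tau$ do not depend on $\delta$.*

## 5 Optimal forecast at a prescribed time

We now use the physical dependence framework of Wu (2005), as Ding and Zhou do. Let $x_i=G_i(\mathcal F_i)$, where $\mathcal F_i=(\dots,\xi_{i-1},\xi_i)$ and the $\xi_i$ are i.i.d. Let $\vartheta(j)$ be the supremum over $i$ of the $L^q$ norm of the change in $x_i$ when $\xi_{i-j}$ is replaced by an independent copy. For some $q>2$, assume
$$\sup_i\|x_i\|_q\le M,\qquad \sum_{j\ge0}\vartheta(j)\le M. \tag{5.1}$$

For $a,a'\in\mathcal Y$ put $D_l(a,a')=l^{-1}\sum_{i=1}^l|a_{-i}-a'_{-i}|^2$. Our separation condition is a variant of mean distality (Ornstein and Weiss, 2004):
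$$a_0\ne a_0'\quad\Longrightarrow\quad\liminf_{l\to\infty}D_l(a,a')>0. \tag{5.2}$$

**Theorem 5.1.** *Let $\mathcal X$ be a shift-invariant model satisfying $h(\mathcal X)=0$ and (5.2), and fix $q>2$ and $M$. For every $\delta>0$ there are an integer $L$, a number $\delta'>0$ and a Borel function $F$ with the following property. Suppose that $n\ge L$, that $x_1,\dots,x_{n+1}$ satisfy Assumption 2.1 and (5.1), and that the covariance matrix of the last $L+1$ of them is within $\delta'$ of $\mathcal X_{L+1}$. Then*
$$\mathbb E\big(F(x_{n-L+1},\dots,x_n)-m_{n+1}\big)^2\le\delta .$$

**Remark 5.2.** Both conditions on $\mathcal X$ hold in Example 4.3(3) when $T$ is distal, that is, when the orbits of any two distinct points stay a positive distance apart. Indeed, factors of distal systems are distal, and distal systems have zero entropy (see Glasner, 2003). Two distinct sequences in a distal $\mathcal Y$ differ by a fixed amount in every window of some fixed length, which gives (5.2).

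The identity map, torus rotations and the unipotent maps that generate polynomial phases are all distal. The identity map gives the locally stationary case.

# Supplementary material

## S.1 Some auxiliary lemmas

We use three classical theorems.

- **Jaffard (1990).** If a matrix on $\mathbb Z$ has entries $O((1+|s-t|)^{-\tau})$ with $\tau>1$ and is invertible on $\ell^2$, then its inverse has entries of the same order.
- **The variational principle** (Walters, 1982, Theorem 8.6). The topological entropy of a continuous map of a compact metric space is the supremum of the Kolmogorov–Sinai entropies of its invariant probabilities.
- **Shannon's coding theorem** (Cover and Thomas, 2006). At any rate below the capacity of a discrete memoryless channel, there are codes whose maximal error probability tends to zero with their length.

The first lemma is the standard exponential weights bound (Cesa-Bianchi and Lugosi, 2006), with clipping. Write $[u]$ for the projection of $u$ onto $[-T,T]$.

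**Lemma S.1.** *Given forecasters $f^k$ with prior weights $p_k$, let $\hat x_i$ be the average of the $[f_i^k]$ with weights proportional to $p_k\exp\big(-\sum_{s<i}([x_s]-[f_s^k])^2/(8T^2)\big)$. For every $k$ and every data sequence,*
$$\sum_i(x_i-\hat x_i)^2\le\sum_i(x_i-f_i^k)^2+8T^2\log\frac1{p_k}+4\sum_ix_i^2\mathbf 1(|x_i|>T).$$

*Proof.* The function $e^{-u^2/(8T^2)}$ is concave on $[-2T,2T]$. So step $i$ multiplies the total weight by at most $\exp(-([x_i]-\hat x_i)^2/(8T^2))$. Comparing the final total with its $k$-th term gives
$$\sum_i([x_i]-\hat x_i)^2\le\sum_i([x_i]-[f_i^k])^2+8T^2\log(1/p_k).$$
Clipping is a contraction, and $(x_i-\hat x_i)^2\le4x_i^2$ when $|x_i|>T$. ∎

The next lemma is the core of the necessity proof.

**Lemma S.2.** *In the setting of (4.1), if $\rho(\mu)=0$, then the stationary process $\psi=(\psi_i)_{i\in\mathbb Z}$ has zero Kolmogorov–Sinai entropy.*

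*Proof.* We first show that $\psi$ is determined by the remote past of $x$. Since $\rho(\mu)=0$, we have $M_0=g(x_{-1},x_{-2},\dots)$ almost surely for some Borel function $g$. Fix $L$, and split the past into $u=(x_{-1},\dots,x_{-L})$ and $y=(x_s)_{s<-L}$.

Given $(\Gamma,y)$, the vector $u$ is Gaussian with covariance at least $\kappa I$. Its law is therefore equivalent to Lebesgue measure. Hence, for almost every $(\Gamma,y)$,
$$g(u,y)=\sum_{j\le L}\psi_{0j}u_j+\sum_{j>L}\psi_{0j}x_{-j}\quad\text{for Lebesgue-almost every }u.$$
It follows that $\psi_{0j}=\int u_j\,g(u,y)\,d\mathcal N(0,I_L)(u)$ for $j\le L$, which is a function of $y$ alone. As $L$ is arbitrary and $(\psi,x)$ is stationary, the whole sequence $\psi$ is almost surely a function of $x_{\le0}=(x_s)_{s\le0}$.

Let $Z_0$ be any finite-valued measurable function of $\psi$, and let $Z_i$ be its shifts. Write $x_1^n=(x_1,\dots,x_n)$, and use $H$ for entropy and $I$ for mutual information. Since $Z_1^n$ is a function of $x_{\le0}$,
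$$H(Z_1^n)=H(Z_1^n\mid x_1^n)+I(Z_1^n;x_1^n)\le\sum_{i=1}^nH(Z_0\mid x_{1-i}^0)+I(x_{\le0};x_1^n).$$
The sum is $o(n)$, because $H(Z_0\mid x_{1-i}^0)\to0$ by martingale convergence.

Let $h_k$ be the conditional differential entropy of $x_0$ given its $k$ predecessors. It is nonincreasing in $k$ and at most $\frac12\log(2\pi eK)$. Conditioning further on $\Gamma$ shows that it is at least $\frac12\log(2\pi e\kappa)$. So it has a finite limit $h_\infty$, and the chain rule gives
$$I(x_{\le0};x_1^n)=\lim_{L\to\infty}\sum_{i=1}^n(h_{i-1}-h_{i+L})=\sum_{i=1}^n(h_{i-1}-h_\infty)=o(n).$$
Thus $H(Z_1^n)=o(n)$ for every finite-valued $Z_0$. ∎

For Theorem 5.1 we relabel time $n+1$ as $0$. For $a\in\mathcal Y$ define
$$\mathcal L_l(a)=\frac1l\sum_{i=-l}^{-1}\Big(x_i-\sum_{j=1}^{i+l}a_{ij}x_{i-j}\Big)^2,\qquad U_l=\sup_{a\in\mathcal Y}|\mathcal L_l(a)-\mathbb E\mathcal L_l(a)|.$$

**Lemma S.3.** *If $h(\mathcal X)=0$, then $\mathbb EU_l\to0$ uniformly over series satisfying (5.1).*

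*Proof.* Fix $\delta>0$. Take a $\delta$-net of $\mathcal Y$ for the distance $\max_{-l\le i<0}|a_i-a_i'|$, of size $N=e^{o(l)}$. Replacing $\mathcal Y$ by the net changes $\mathbb EU_l$ by at most $C\omega(\delta)$, where
$$\omega(\delta)=\sum_j\min(\delta,2Bj^{-\tau})\to0\quad(\delta\to0).$$

Expand the square in $\mathcal L_l$. The envelope $Bj^{-\tau}$ is summable, so it suffices to bound, uniformly in $j,k\ge0$,
$$\mathbb E\max\Big|\frac1l\sum_ic_i(y_i-\mathbb Ey_i)\Big|,\qquad y_i=x_{i-j}x_{i-k}.$$
Here the maximum is over $N$ deterministic sequences with $|c_i|\le1$.

Write $y_i-\mathbb Ey_i=\sum_{m\ge0}d_{i,m}$ with $d_{i,m}=\mathbb E[y_i\mid\mathcal F_{i-m}]-\mathbb E[y_i\mid\mathcal F_{i-m-1}]$. For fixed $m$ these are martingale differences in $i$. Setting $\vartheta=0$ at negative arguments, we have
$$\|d_{i,m}\|_{q/2}\le\theta_m:=M\big(\vartheta(m-j)+\vartheta(m-k)\big).$$
Truncate $d_{i,m}$ at $T\theta_m$ and recentre it conditionally. By the Azuma–Hoeffding inequality, the truncated part contributes at most $2T\theta_m\sqrt{2\log(2N)/l}$. The remainder contributes at most $2\theta_mT^{1-q/2}$. Since $\sum_m\theta_m\le2M^2$,
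$$\mathbb EU_l\le C\Big(\omega(\delta)+T\sqrt{\log(2N)/l}+T^{1-q/2}\Big).$$
Let $l\to\infty$, then $T\to\infty$ and $\delta\to0$. ∎

## S.2 Proofs of the main results

### Proof of Lemma 2.2

The inverses of all matrices in $\bigcup_n\mathcal G_n$ have entries bounded by $C(1+|s-t|)^{-\tau}$ with a single constant $C$. Otherwise a block-diagonal sum of increasingly bad examples would contradict Jaffard's theorem. Since $\tau>1$, this decay is preserved under convolution. The Yule–Walker equations then give $|\phi_{ij}|\le Bj^{-\tau}$.

For $\Gamma\in\mathcal G$, let $\psi^{(b)}$ and $s_b^2$ be the coefficients and error of the best forecast of $x_0$ from $b$ predecessors. These forecasts converge in $L^2$. By UPDC, $\psi^{(b)}\to\psi_0$ in $\ell^2$, so $|\psi_{0j}|\le Bj^{-\tau}$.

The order-$b$ forecast is the projection of the infinite-past forecast onto the last $b$ values. It is therefore at least as close to that forecast as the truncation at lag $b$ is. Hence
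$$\kappa|\psi^{(b)}-\psi_0|^2\le s_b^2-s^2\le\Lambda\sum_{j>b}\psi_{0j}^2\le C(1+b)^{1-2\tau}.$$
This bound is uniform on $\mathcal G$, which gives continuity. It is summable in $b$, which gives the remaining claims. ∎

### Proof of Theorem 3.4

Put $\Delta_i(a)=(a_i-\phi_i)\cdot x$ and
$$d_i=\mathbb E\sum_aw_i(a)\min(\Delta_i(a)^2,1).$$
We first bound $\sum_id_i$. We then show that the risk of (3.1) at time $i$ is at most $Cd_i$.

**Step 1: the truncated error.** Let
$$W_i=\sum_a\pi(a)\exp\Big(-\eta\sum_{s<i}\big[(x_s-a_s\cdot x)^2-\epsilon_s^2\big]\Big).$$
Then $W_{i+1}/W_i=\sum_aw_i(a)\exp(-\eta\Delta_i(a)^2+2\eta\epsilon_i\Delta_i(a))$. Assumption 3.3 and $\eta=1/(4v)$ give
$$\mathbb E[W_{i+1}/W_i\mid\mathcal H_i]\le\sum_aw_i(a)e^{-\eta\Delta_i(a)^2/2}\le1-c\sum_aw_i(a)\min(\Delta_i(a)^2,1).$$
Since $\log z\le z-1$ and $W_1=1$, we get $\mathbb E\log W_{n+1}\le-c\sum_id_i$. On the other hand, keeping one term of $W_{n+1}$ and using (2.1) gives $\mathbb E\log W_{n+1}\ge\log\pi(a)-\eta\Lambda\|a-\phi\|^2$. Therefore
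$$\sum_id_i\le C\inf_a\{\|a-\phi\|^2+\log(1/\pi(a))\}. \tag{S.1}$$

**Step 2: the series after a calm time.** Until $\lambda$ is chosen, $c$ and $C$ are independent of $\lambda$, while $c_\lambda$ and $C_\lambda$ may depend on it. Fix $t\le i$ and put $j=i-t$. We work on the event that $t$ is calm, which belongs to $\mathcal H_t$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal H_t$.

The recursion gives $Q_t=\max_{0\le k<t}\sum_{l=1}^k(x_{t-l}^2-\lambda)$. So calmness implies $\sum_{l\le k}|x_{t-l}|\le k\sqrt\lambda$ for all $k<t$. By Abel summation, for any array within the envelope, $x_1,\dots,x_{t-1}$ contribute to $a_{t+l}\cdot x$ at most
$$b_l:=B\sqrt\lambda\sum_{k>l}k^{-\tau}$$
in absolute value. Since $b_l\to0$, we have $\sum_{l<j}b_l^2\le j+C_\lambda$.

Let $u=(x_t,\dots,x_{i-1})$ and $\mathbf e=(\epsilon_t,\dots,\epsilon_{i-1})$. Let $A_n$ be the unit lower triangular matrix with $A_nx=\epsilon$. From $\Gamma=A_n^{-1}\operatorname{diag}(\sigma_s^2)A_n^{-\top}$ we get $\|A_n^{-1}\|_{\rm op}^2\le\Lambda/\kappa$.

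Let $A$ be the diagonal block of $A_n$ on times $t,\dots,i-1$. Then $A^{-1}$ is the corresponding block of $A_n^{-1}$, and
$$u=A^{-1}(\mathbf e+f),$$
where $f$ is $\mathcal H_t$-measurable and $|f|^2\le j+C_\lambda$. Using Young's convolution inequality for the second term below, we obtain, for every $a$,
$$|u|^2+\sum_{s=t}^{i-1}(x_s-a_s\cdot x)^2\le C(|\mathbf e|^2+j)+C_\lambda. \tag{S.2}$$

The same representation gives $\Delta_i(a)=\alpha+\beta^\top\mathbf e$, with $\alpha$ $\mathcal H_t$-measurable and $\beta$ deterministic. It also gives
$$V_a:=\alpha^2+|\beta|^2\le C_\lambda(1+j).$$
By Assumption 3.3, $\beta^\top\mathbf e$ is conditionally centred and sub-Gaussian with variance proxy $v|\beta|^2$. Its conditional variance is at least $\kappa|\beta|^2$. Thus
$$\mathbb E_t\Delta_i(a)^2\ge cV_a,\qquad\mathbb E_t\Delta_i(a)^4\le CV_a^2. \tag{S.3}$$

**Step 3: typical continuations.** By (S.3) and the Paley–Zygmund inequality, $\mathbb P_t(\Delta_i(a)^2\ge cV_a)\ge p$ for some $p>0$ independent of $\lambda$. By Markov's inequality, $\mathbb P_t(|\mathbf e|^2>2vj/p)\le p/2$.

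So with conditional probability at least $p/2$ we have both $\Delta_i(a)^2\ge cV_a$ and $|\mathbf e|^2\le2vj/p$. On this event $\min(\Delta_i(a)^2,1)\ge c_\lambda V_a/(1+j)$, and (S.2) gives
$$w_i(a)\ge w_t(a)\exp\Big(-\eta\sum_{s=t}^{i-1}(x_s-a_s\cdot x)^2\Big)\ge c_\lambda e^{-Cj}w_t(a).$$
Hence, for some $C_1$ independent of $\lambda$,
$$w_t(a)V_a\le C_\lambda e^{C_1j}\,\mathbb E_t\big[w_i(a)\min(\Delta_i(a)^2,1)\big]. \tag{S.4}$$

**Step 4: long bursts.** If $t(i)=t$, then $Q_i=|u|^2-\lambda j$, so $|u|^2\ge\lambda j$. Assumption 3.3 implies $\mathbb E[e^{\epsilon_s^2/(4v)}\mid\mathcal H_s]\le\sqrt2$, and hence $\mathbb E_te^{|\mathbf e|^2/(4v)}\le2^{j/2}$. By (S.2) and Markov's inequality,
$$\mathbb P_t(t(i)=t)\le C_\lambda e^{-(c\lambda-C)j}.$$
Now fix $\lambda$ so that $c\lambda-C\ge2(C_1+1)$. The Cauchy–Schwarz inequality, (S.3) and (S.4) give
$$w_t(a)\,\mathbb E_t\big[\Delta_i(a)^2\mathbf 1(t(i)=t)\big]\le C_\lambda e^{-j}\,\mathbb E_t\big[w_i(a)\min(\Delta_i(a)^2,1)\big].$$
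The left side vanishes when $t$ is not calm. Sum over $a$, take expectations and sum over $t\le i$. By Jensen's inequality,
$$\mathbb E(\hat x_i-m_i)^2\le\mathbb E\sum_aw_{t(i)}(a)\Delta_i(a)^2\le C_\lambda d_i .$$
Together with (S.1), this proves the theorem. ∎

### Proof of Theorem 3.2

A largest $r$-separated subset of $\phi(\mathcal C)$ is an $r$-net. Taking $\pi$ uniform on it in Theorem 3.4 gives the upper bound.

For the lower bound we may assume $\mathcal E=\mathcal E(\mathcal C)>0$. Put $r^2=\mathcal E/2$, so that $N=N(r)$ satisfies $\log N\ge\mathcal E/2$. Choose $\Gamma_1,\dots,\Gamma_N\in\mathcal C$ with the common profile $(\sigma_i^2)$ and with $r$-separated arrays $\phi^1,\dots,\phi^N$. Let $p_k$ be their Gaussian densities. For $k\ne l$,
$$\mathrm{KL}(p_k\|p_l)=\sum_i\frac{\mathbb E_k((\phi_i^k-\phi_i^l)\cdot x)^2}{2\sigma_i^2}\ge\frac{\kappa r^2}{2K}.$$
The eigenvalues $z_m$ of $\Gamma_l^{-1}\Gamma_k$ lie in $[\kappa/\Lambda,\Lambda/\kappa]$, and
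$$\mathrm{KL}(p_k\|p_l)=\frac12\sum_m(z_m-1-\log z_m),\qquad-\log\int\sqrt{p_kp_l}=\frac12\sum_m\log\frac{1+z_m}{2\sqrt{z_m}}.$$
Both sums are comparable to $\sum_m(z_m-1)^2$. Hence $\int\sqrt{p_kp_l}\le e^{-cr^2}$.

A forecaster defines a density $\hat p$ whose successive conditional laws are $\mathcal N(\hat x_i,\sigma_i^2)$. It satisfies $\mathrm{KL}(p_k\|\hat p)\le R_n(\hat x,P_{\Gamma_k})/(2\kappa)$. The average of these divergences over $k$ is at least
$$I:=\frac1N\sum_k\mathrm{KL}(p_k\|\bar p),\qquad\bar p=\frac1N\sum_kp_k.$$

We bound $I$ as in Haussler and Opper (1997). Put $g=N^{-1}\sum_l\sqrt{p_l}$, take $k$ uniform and draw $x$ from $p_k$. By Jensen's inequality,
$$I=-\mathbb E\log\frac g{\sqrt{p_k}}-\mathbb E\log\frac{\bar p}{g\sqrt{p_k}}\ge-\log\int g^2-\log\int\bar p\ge-\log\Big(\frac1N+\frac{N-1}Ne^{-cr^2}\Big).$$
As a function of $cr^2$, the last expression is increasing and concave, and it vanishes at $0$. At $\log N$ it equals $\log(N^2/(2N-1))$, which is at least $\frac13\log N$ for $N\ge2$. Thus $I\ge\frac13\min(cr^2,\log N)\ge c\,\mathcal E$. ∎

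### Proof of Theorem 3.6

If $\mathcal E=0$, the model has only one array and we use it. Otherwise choose an $r$-net of size $N$ with $r^2+\log N\le2\mathcal E$. Apply Lemma S.1 to the forecasters $a_i\cdot x$ from this net, with a uniform prior. By (2.1),
$$R_n\le\Lambda r^2+8T^2\log N+4nM^qT^{2-q}.$$
Take $T=M(n/\mathcal E)^{1/q}$. The first term is absorbed, because Lemma 2.2 gives $\mathcal E\le Cn$.

For the second claim, let $\xi_k,\xi_k'$ be independent standard normal variables, and let $(b_k)$ be a sign sequence of period $H$. Put
$$(x_{2k-1},x_{2k})=z_k\,(\xi_k,\ b_k\xi_k+\xi_k'),\qquad k\le n/2.$$
The scales $z_k$ are drawn independently of the normal variables. With probability $1/2$ they all equal $1$. Otherwise one of the $n/(2H)$ periods is chosen uniformly, and $z_k$ equals $(n/2H)^{1/q}$ on that period and $0$ elsewhere.

Then $\mathbb Ez_k^q=1$ and $\mathbb Ez_k^2\in[1/2,1]$. So Assumption 2.1 and the moment bound hold with fixed constants. There are $2^H$ coefficient arrays, so $\mathcal E\le H$. The innovations are martingale differences.

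Now take the $H$ signs independent and uniform. In the second regime, each $b_k$ in the chosen period is independent of the observations preceding $x_{2k}$. The average risk is therefore at least $\frac12H(n/2H)^{2/q}$. ∎

### Proof of Theorems 4.4 and 4.5

Fix $q>2$ and a large $M$. Let $\mathfrak P$ be the set of centred laws $P$ on $\mathbb R^{\mathbb Z}$ with covariance $\Gamma_P\in\mathcal G$ and $\sup_i\|x_i\|_q\le M$. It is compact and metrizable in the weak topology, and $P\mapsto\Gamma_P$ is continuous by uniform integrability. We identify $\mathcal X$ with the closed set of its Gaussian laws. A row of a triangular array is placed in $\mathfrak P$ by appending independent $\mathcal N(0,\kappa)$ variables.

For a shift-invariant probability $\mu$ on $\mathfrak P$, draw $P$ from $\mu$ and then $x$ from $P$. The series $x$ is stationary. Put
$$\rho(\mu)=\mathbb E\big(x_0-\mathbb E[x_0\mid x_{<0}]\big)^2-\int s^2(\Gamma_P)\,d\mu(P).$$
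For Gaussian laws this agrees with (4.1), because $x_0-M_0$ is centred given $\Gamma$ and the past.

**Step 1: a lower bound for every forecaster.** No forecast improves on the conditional mean given the infinite past. With Lemma 2.2 this gives
$$\int R_n(\hat x,P)\,d\mu(P)\ge n\rho(\mu)-C. \tag{S.5}$$

**Step 2: an upper bound for $\hat x^U$.** Let $P_n\in\mathfrak P$, and let $\mu_n$ be the empirical measure of $SP_n,\dots,S^nP_n$. Choose a subsequence along which $R_n(\hat x^U,P_n)/n$ tends to its upper limit and $\mu_n$ converges weakly to some $\mu$. This $\mu$ is invariant.

For each $k$, the function
$$J_k(P)=\mathbb E_P\big(x_0-g_k(x_{<0})\big)^2-s^2(\Gamma_P)$$
is continuous on $\mathfrak P$. Setting unobserved values to zero affects only a bounded number of the forecasts made by $g_k$. Also $\sigma_i^2\ge s^2(S^i\Gamma_P)$. Lemma S.1 with $T=n^{1/4}$ therefore gives, for fixed $k$,
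$$R_n(\hat x^U,P_n)/n\le\int J_k\,d\mu_n+o(1).$$
By the Stone–Weierstrass theorem, the $g_k$ are dense in $L^2$ of any law of the past. Hence $\inf_k\int J_k\,d\mu=\rho(\mu)$, and
$$\limsup_nR_n(\hat x^U,P_n)/n\le\rho(\mu). \tag{S.6}$$

**Step 3: the exact limit.** Choose $P_n\in\mathcal X$ whose risk for $\hat x^U$ is within $1$ of the supremum. The measure in (S.6) is then carried by $\mathcal X$. Comparing (S.6) with (S.5), applied to all invariant measures on $\mathcal X$, proves both limits in Theorem 4.5. It also shows that the maximum is attained, say at $\mu^*$.

Given any forecaster, project $\hat x_i$ onto the interval with endpoints $\pm B\sum_{j<i}j^{-\tau}|x_{i-j}|$. This interval contains $m_i$, so the Gaussian risk does not increase. Afterwards $R_n/n\le C$. The reverse Fatou lemma and (S.5) now give
$$\int\limsup_n\frac{R_n(\hat x,P_\Gamma)}n\,d\mu^*(\Gamma)\ge\rho^*(\mathcal X).$$
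This proves the assertion about a fixed $\Gamma$.

**Step 4: zero entropy is sufficient.** Suppose $h(\mathcal X)=0$, and fix $\delta>0$. By Lemma 2.2, $\phi(\mathcal X_n)$ is covered by $N_n(\delta)=e^{o(n)}$ balls of radius $\delta\sqrt n+C$. As $\delta$ is arbitrary, $\mathcal E(\mathcal X_n)=o(n)$.

Theorem 3.6 and (S.5) then show that $\rho(\mu)\le0$ for every invariant $\mu$ carried by $\{P\in\mathfrak P:\Gamma_P\in\mathcal X\}$. In particular $\rho^*(\mathcal X)=0$. If an array is locally in $\mathcal X$, its limit measure in Step 2 is carried by that set. So (S.6) proves (a)⇒(c).

Gaussian risks are nonnegative, and the initial segments of any $\Gamma\in\mathcal X$ are locally in $\mathcal X$. Hence (c)⇒(b).

**Step 5: zero entropy is necessary.** Suppose $h(\mathcal X)>0$. By the variational principle, $\mathcal Y$ carries an invariant probability $\nu$ of positive entropy. Since $\mathcal X\to\mathcal Y$ is a continuous surjection of compact metric spaces, some probability on $\mathcal X$ has image $\nu$. Any weak limit $\mu$ of the averages of its shifts is invariant and still has image $\nu$.

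Lemma S.2 gives $\rho(\mu)>0$. Thus $\rho^*(\mathcal X)>0$, and (b) fails by Step 3. ∎

### Proof of Proposition 4.6

The channel that maps $\sigma^2\in\{1,2\}$ to $\mathbf 1(|\sigma\xi|>1)$, with $\xi$ standard normal, has positive capacity. Fix $m\ge2$ such that $(\log2)/(m-1)$ is below this capacity. For large $L$ there is a code with $2^L$ words of length $(m-1)L$ and maximal error probability at most $\delta$.

Cut time into frames of length $mL$, and let the $\xi_i$ be independent standard normal variables. At every $m$-th time of a frame, put $x_i=\frac12b_ix_{i-1}+\xi_i$ with a free sign $b_i$. At the other times put $x_i=\sigma_i\xi_i$. The variances at these other times form the codeword for the $L$ signs of the next frame.

Let $\mathcal X$ consist of the resulting covariances, over all signs and all $mL$ positions of the frames. It is closed and shift-invariant. Its members are block diagonal with blocks of size at most two, so Assumption 2.1 holds with constants independent of $\delta$.

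There are at least $n/m-2$ free signs among the coefficients up to time $n$. Hence $h(\mathcal X)>0$, and the Varshamov–Gilbert bound gives $\liminf_n\mathcal E(\mathcal X_n)/n\ge c$. Theorem 4.5 gives $\rho^*(\mathcal X)>0$.

Suppose first that the position of the frames is known. Decode each frame and use the decoded signs in the next one. A decoding error is independent of the observations in the next frame. So, after the first two frames, the excess error is at most $2\delta$ at every $m$-th time and zero otherwise. The risk is at most $\delta n+O(mL)$. Combining the $mL$ possible positions by Lemma S.1 adds $o(n)$. Thus $\rho^*(\mathcal X)\le\delta$. ∎

### Proof of Theorem 5.1

It suffices to prove a bound that tends to zero with $\delta$. For $\Gamma\in\mathcal X$ with coefficients $\psi$, let $\bar{\mathcal L}_l(a)$ be the mean of $\mathcal L_l(a)$ under covariance $\Gamma$. Truncating $a$ and $\psi$ to the window, and replacing $\psi$ by the finite-past coefficients, changes the arrays by at most $C$ in norm, by Lemma 2.2. So (2.1) gives
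$$\bar{\mathcal L}_l(a)-\bar{\mathcal L}_l(\psi)\ge\frac\kappa2D_l(a,\psi)-\frac{C_2}l\qquad(a\in\mathcal Y). \tag{S.7}$$

Put $t_k=2^{-k}\delta$. By Lemma S.3, choose $1/\delta\le l_1<l_2<\cdots$ such that $\mathbb EU_{l_k}\le t_k^2$ and $C_2/l_k\le t_k$. By (5.2), the compact sets
$$\{(a,a')\in\mathcal Y^2:\ |a_0-a_0'|\ge\delta,\ D_{l_k}(a,a')\le22t_k/\kappa\},\qquad k\ge1,$$
have empty intersection. So the first $m$ of them already do, for some $m$. Put $L=l_m$.

Choose $\delta'$ so small that, if the covariance of $x_{-L},\dots,x_0$ is within $\delta'$ of the corresponding block of $\Gamma$, then

- $\sup_a|\mathbb E\mathcal L_{l_k}(a)-\bar{\mathcal L}_{l_k}(a)|\le t_k$ for all $k\le m$;
- the two vectors of order-$L$ forecast coefficients differ by at most $\delta$.

Both are possible by uniform continuity.

Let $\hat a$ be the first element of a fixed dense sequence in $\mathcal Y$ that satisfies
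$$\mathcal L_{l_k}(\hat a)<\inf_{\mathcal Y}\mathcal L_{l_k}+6t_k\qquad(k\le m),$$
and put $\hat a=0$ if there is none. Define $F=\sum_{j\le L}\hat a_{0j}x_{-j}$.

With probability at least $1-\delta$, we have $U_{l_k}\le t_k$ for all $k\le m$. On this event (S.7) gives
$$\mathcal L_{l_k}(a)-\mathcal L_{l_k}(\psi)\ge\frac\kappa2D_{l_k}(a,\psi)-5t_k\qquad(a\in\mathcal Y,\ k\le m).$$
So $\psi$ satisfies the defining inequalities strictly, and by continuity some element of the dense sequence does too. The same display gives $D_{l_k}(\hat a,\psi)\le22t_k/\kappa$ for all $k\le m$. Hence $|\hat a_0-\psi_0|<\delta$.

Using Hölder's inequality on the complementary event, we obtain
$$\Big\|F-\sum_{j\le L}\psi_{0j}x_{-j}\Big\|_2\le C\big(\omega(\delta)+\delta^{1/2-1/q}\big).$$
By the truncation bound in the proof of Lemma 2.2 and the choice of $\delta'$, the sum $\sum_{j\le L}\psi_{0j}x_{-j}$ is within $C(L^{1/2-\tau}+\delta)$ of the best linear forecast in $L^2$. Both bounds tend to zero with $\delta$. ∎
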